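# On the Curvature Introduced by the Inner Iterations of Conservative Convex Separable Approximation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Svanberg's conservative convex separable approximation (CCSA) methods raise one curvature parameter $\rho_i$ for each of the objective and the $m$ constraints, until all approximations are conservative at the trial point. The obvious bound on the total curvature $\sum_i\lambda_i\rho_i$, where $\lambda$ is the multiplier vector, may be $m$ times larger than the Lipschitz constant $L(\lambda)$ of the gradient of the Lagrangian. We prove that the four original methods, with unchanged updating rules, lose only logarithmic factors. Apart from a term due to the prescribed initial and minimal parameter values, the total curvature is at most $O(\ln^2\nu)\,L(\lambda)$ times one further logarithm of the data, where $\nu=\min\{m,n\}+2$ and $n$ is the number of variables. For nonconvex functions, $L(\lambda)$ refers to their convex parts. The further logarithm disappears asymptotically if the iterates converge to a point with unique multipliers. The factor $\ln^2\nu$ cannot be improved for the quadratic approximations. Bounds on the number of outer iterations follow, with an extra first order term for the method of moving asymptotes. On an explicit convex problem, CCSA methods with minimal parameter value $1/n$ reduce the objective fourfold in $O(\ln^3n)$ iterations. Every method based on separable approximations that are conservative on the whole box spanned by the step needs at least $n/8$.

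**Key words.** nonlinear programming, convex approximations, method of moving asymptotes, iteration complexity, Rademacher–Menshov inequality

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C60

## 1. Introduction

This paper concerns the amount of curvature that the CCSA methods of Svanberg [9] put into their subproblems. In each *outer* iteration of such a method, every function $f_i$ is replaced by a convex separable approximation with a parameter $\rho_i$. The solution of the resulting subproblem is a *trial point*. If some approximations underestimate their functions there, the corresponding parameters are raised, and an *inner* iteration produces a new trial point. What limits the length of the step is the *total curvature* $M=\sum_i\lambda_i\rho_i$, where $\lambda$ is the multiplier vector of the subproblem.

Sequential quadratic programming puts the curvature of the Lagrangian into its subproblems. A CCSA method never looks at the Lagrangian when it updates its parameters, and it tests each function separately. How much curvature does this cost?

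Let $L_i$ and $L(\lambda)$ be the Lipschitz constants of the gradients of $f_i$ and $\sum_i\lambda_if_i$, and suppose for now that the functions are convex. The argument in [9] bounds each $\rho_i$ in terms of $L_i$, and hence $M$ in terms of $\sum_i\lambda_iL_i$. The individual constants also appear in the related feasible methods: the moving balls method [1], the multiproximal method [2], and the level constrained method [3]. The complexity analyses in [2] and [3] are based on the same weighted sum. That sum can be $m$ times larger than $L(\lambda)$. A gap of this order is typical when many local constraints are active, each depending on a few variables of its own. For convex problems, Zhang and Lan [10] obtain accelerated bounds in terms of the smoothness of the Lagrangian. Their method linearizes the constraints, however, and its iterates need not be feasible. We know of no such bound for a method that uses conservative approximations of the constraints.

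We show that the methods of [9], as published, have a bound of this kind. Apart from a term caused by the prescribed initial and minimal values of the parameters, $M$ exceeds $L(\lambda)$ by at most a constant times $\ln^2\nu$, where $\nu=\min\{m,n\}+2$, and one further logarithm. The latter disappears asymptotically if the iterates converge to a point with unique multipliers. For the quadratic approximations, an example shows that $\ln^2\nu$ is the correct order. Nonconvex functions are covered through their convex parts.

The gain comes from a feature that distinguishes CCSA methods from inner approximation methods [6]: conservativeness is required at the trial point only. A second example shows that separable approximations which are conservative on the whole box spanned by the step can be slower by a factor of order $m/\ln^3m$, however they are chosen.

The difficulty in the proof is that one outer iteration may contain on the order of $m$ trial points, and each parameter may be set at a trial point that is particularly bad for its own function. We show that the trial points fall into a few blocks, within which they behave like the partial sums of an orthogonal series. The dyadic argument of Rademacher [8] and Menshov [7] can then be applied. The example for the lower bound uses the discrete Hilbert kernel, as do the classical examples for their inequality; see [5].

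Our iteration bounds count outer iterations, that is, gradient evaluations. The number of inner iterations per outer iteration is in general bounded only by $O(m)$ on average. The absolute constants are large and have not been optimized.

Sections 2 and 3 describe the problem and the methods. The curvature bounds are proved in section 4 and converted into iteration bounds in section 5. Section 6 contains the two examples.

## 2. Considered problem and some basic properties

We use the problem format of [9]:

$$
\begin{aligned}
\text{minimize}\quad& f_0(x)+a_0z+\sum_{i=1}^m\big(c_iy_i+\tfrac12d_iy_i^2\big)\\
\text{subject to}\quad& f_i(x)-a_iz-y_i\le0,\quad i=1,\dots,m,\\
&x\in X,\quad y\ge0,\quad z\ge0 .
\end{aligned}\tag{2.1}
$$

Here $m\ge1$, the $f_i$ are twice continuously differentiable, and $X\subset\mathbb R^n$ is a box. The constants satisfy $a_0>0$, $a_i,c_i,d_i\ge0$, $c_i+d_i>0$, and $a_ic_i>a_0$ whenever $a_i>0$. The methods are invariant under an affine rescaling of each variable, so we take $X=[-1,1]^n$. All norms refer to these coordinates, and $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes positive absolute constants, which may change from line to line.

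For $u\in\mathbb R^{m+1}$, let

$$
\Phi(u)=u_0+\min\Big\{a_0z+\sum_{i=1}^m\big(c_iy_i+\tfrac12d_iy_i^2\big)\ \Big|\ y\ge0,\ z\ge0,\ u_i\le a_iz+y_i\ \ (i\ge1)\Big\}.
$$

This function is finite, convex, and nondecreasing. With $f=(f_0,\dots,f_m)$, problem (2.1) amounts to minimizing $F(x)=\Phi(f(x))$ over $X$.

Every subgradient $\lambda$ of $\Phi$ satisfies $\lambda\ge0$ and $\lambda_0=1$, and $\lambda_i\le c_i$ if $d_i=0$. A point $x$ is a Karush–Kuhn–Tucker (KKT) point with multiplier vector $\lambda$ if $\lambda\in\partial\Phi(f(x))$ and $-\sum_i\lambda_i\nabla f_i(x)$ lies in the normal cone of $X$ at $x$.

Since the parameters $\rho_i$ are positive, a concave function cannot cancel the curvature of a convex one. We therefore fix *convex parts* $p_0,\dots,p_m$. These are convex $C^2$ functions on $\mathbb R^n$, with bounded Hessians, such that each $p_i-f_i$ is convex on $X$. If $f_i$ is convex on $\mathbb R^n$ with bounded Hessian, one may take $p_i=f_i$. One may always take $p_i(x)=\frac12x^TQ_ix$, where $Q_i\succeq0$ and $Q_i\succeq\nabla^2f_i$ on $X$. For $\lambda\ge0$, put

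$$
L(\lambda)=\sup_x\Big\|\sum_{i=0}^m\lambda_i\nabla^2p_i(x)\Big\|,\qquad L_i=\sup_x\|\nabla^2p_i(x)\| .
$$

Then $L(\lambda)\le\sum_i\lambda_iL_i\le(m+1)L(\lambda)$.

## 3. Description of the methods

In outer iteration $k$, a point is written as $x^{(k)}+Ds$, where $D=\operatorname{diag}(\sigma^{(k)})$. The step $s$ is restricted to

$$
B=\{s\mid x^{(k)}+Ds\in X,\ \ |s_j|\le0.9\ \text{for all }j\}.
$$

The parameters $\sigma_j^{(k)}$ are updated as in [9, section 6]. We mainly need that $\sigma_j^{(1)}=1$ and $0.02\le\sigma_j^{(k)}\le20$.

Let $\gamma_{ij}=\sigma_j^{(k)}\,\partial f_i(x^{(k)})/\partial x_j$, and let $\bar f_i(s)=f_i(x^{(k)})+\sum_j\gamma_{ij}s_j$ be the linearization of $f_i$. The approximations are

$$
g_i(s)=v_i(s)+\rho_iw(s),\qquad w(s)=\sum_{j=1}^n\omega(s_j).
$$

The four methods in [9, section 5] correspond to

$$
\omega(t)=\tfrac12t^2,\qquad-\tfrac12\ln(1-t^2),\qquad1-\sqrt{1-t^2},\qquad\frac{t^2}{2(1-t^2)} .
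$$

In the first three, $v_i=\bar f_i$. The fourth is the method of moving asymptotes (MMA), where

$$
v_i(s)=\bar f_i(s)+\sum_{j=1}^n\frac{|\gamma_{ij}|\,s_j^2}{1-\operatorname{sign}(\gamma_{ij})\,s_j}. \tag{3.1}
$$

In all four cases $v_i$ is convex and $v_i\ge\bar f_i$ on $B$. Also $\omega''(t)\ge1$ and $|\omega'(t)|\le|t|/0.19^2$ for $|t|\le0.9$. With $\beta=28$, we therefore have on $B$

$$
\nabla^2w\succeq I,\qquad\|\nabla w(s)\|\le\beta\|s\|,\qquad\tfrac12\|s\|^2\le w(s)\le\tfrac12\beta\|s\|^2. \tag{3.2}
$$

The *trial step* is the unique minimizer $s$ of $\Phi(g(s))$ over $B$. The KKT conditions of this subproblem [9, Lemma 7.4] provide a multiplier vector $\lambda\in\partial\Phi(g(s))$ such that $s$ minimizes $\lambda^Tg$ over $B$. If there are several, any one may be chosen. A zero trial step means that $x^{(k)}$ is a KKT point and the method stops. We assume that this does not occur.

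Define

$$
\psi_i(s)=\frac{f_i(x^{(k)}+Ds)-v_i(s)}{w(s)} .
$$

The approximation $g_i$ is conservative at $s$ exactly when $\psi_i(s)\le\rho_i$. If this holds for all $i$, then $x^{(k+1)}=x^{(k)}+Ds$. Otherwise the subproblem is solved again after the update

$$
\rho_i\leftarrow\min\{10\rho_i,\ 1.1\,\psi_i(s)\}\qquad\text{for every }i\text{ with }\psi_i(s)>\rho_i. \tag{3.3}
$$

Let $\rho^{(k)}$ and $\lambda^{(k)}$ belong to the accepted subproblem, and let

$$
M^{(k)}=(\lambda^{(k)})^T\rho^{(k)} .
$$

The first outer iteration starts with $\rho_i=1$. Outer iteration $k+1$ starts with $\rho_i=\max\{0.1\rho_i^{(k)},\rho^{\min}\}$, where $\rho^{\min}\in(0,1]$ is chosen by the user. If no trial were ever rejected, all parameters in iteration $k$ would equal

$$
\underline\rho_k=\max\{\rho^{\min},10^{1-k}\}.
$$

Finally, consider the remainders

$$
r_i(s)=p_i(x^{(k)}+Ds)-p_i(x^{(k)})-\nabla p_i(x^{(k)})^TDs. \tag{3.4}
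$$

They are convex and nonnegative on $\mathbb R^n$, and they satisfy

$$
\psi_i\le r_i/w\ \text{ on }B\setminus\{0\},\qquad\sum_i\lambda_ir_i(s)\le200L(\lambda)\|s\|^2\quad(\lambda\ge0). \tag{3.5}
$$

In particular, $\rho_i\le\max\{1,440L_i\}$ at all times. Each update (3.3) multiplies a parameter by at least $1.1$, so the inner iterations terminate. Since $\Phi$ is locally Lipschitz, the multipliers of all subproblems in a run are bounded.

## 4. Theoretical analysis of the curvature

The following two theorems hold for each of the four methods. Recall that $\nu=\min\{m,n\}+2$.

**THEOREM 4.1.** *Let $\Gamma_k=\max_{j\le k}M^{(j)}/\rho^{\min}$. For every $k$ and every $\lambda\ge0$,*

$$
\lambda^T\rho^{(k)}\le\underline\rho_k\|\lambda\|_1+C\,L(\lambda)\,(\ln\nu)^2\,(1+\ln\Gamma_k). \tag{4.1}
$$

*If $\|\lambda^{(k)}\|_1\le\Lambda$ and $L(\lambda^{(k)})\le\bar L$ for all $k$, then*

$$
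M^{(k)}\le\underline\rho_k\Lambda+C\,\bar L\,(\ln\nu)^2\,\ln\frac{\nu(\Lambda+\bar L)}{\rho^{\min}}. \tag{4.2}
$$

**THEOREM 4.2.** *Suppose that $x^{(k)}$ converges to a KKT point $x^*$ with a unique multiplier vector $\lambda^*$. Let $Q_i$ be any matrices with $Q_i\succeq0$ and $Q_i\succeq\nabla^2f_i(x^*)$. Then*

$$
\limsup_{k\to\infty}M^{(k)}\le3\rho^{\min}\|\lambda^*\|_1+C\,(\ln\nu)^2\,\Big\|\sum_i\lambda_i^*Q_i\Big\| .
$$

For convex functions, the last matrix can be taken to be the Hessian of the Lagrangian at $x^*$.

The proofs rest on four lemmas about a single outer iteration. Its subproblems are numbered $\ell=0,\dots,\hat\ell$, the last being the accepted one. Subproblem $\ell$ has parameters $\rho^\ell$, approximations $g^\ell$, solution $s_\ell$, multipliers $\lambda^\ell$, and optimal value $V_\ell$. Its total curvature is $M_\ell=(\lambda^\ell)^T\rho^\ell\ge\rho^{\min}$. The vectors $\rho^\ell$ are nondecreasing in $\ell$, but the numbers $M_\ell$ need not be.

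**LEMMA 4.3.** *For $j\le\ell$,*

$$
\tfrac12M_j\|s_\ell-s_j\|^2\le V_\ell-V_j\le M_\ell\big(\beta\|s_j\|\,\|s_\ell\|-\tfrac12\|s_\ell\|^2\big). \tag{4.3}
$$

*In particular, $V_\ell$ is nondecreasing in $\ell$, and*

$$
V_\ell-V_j\le\tfrac12\beta^2M_\ell\|s_j\|^2,\qquad\|s_\ell\|\le2\beta\|s_j\|,\qquad\|s_j\|\le2\Big(1+\beta\frac{M_\ell}{M_j}\Big)\|s_\ell\|. \tag{4.4}
$$

*Proof.* Let $\mathcal D(s,s')=w(s)-w(s')-\nabla w(s')^T(s-s')$, which is at least $\frac12\|s-s'\|^2$ by (3.2). The function $(\lambda^\ell)^Tg^\ell-M_\ell w$ is convex, and $s_\ell$ minimizes $(\lambda^\ell)^Tg^\ell$ over $B$. Hence

$$
(\lambda^\ell)^T\big(g^\ell(s)-g^\ell(s_\ell)\big)\ge M_\ell\mathcal D(s,s_\ell)\qquad(s\in B).
$$

Since $\lambda^\ell$ is a subgradient of $\Phi$ at $g^\ell(s_\ell)$, it follows that

$$
\Phi(u)\ge V_\ell+(\lambda^\ell)^T\big(u-g^\ell(s)\big)+M_\ell\mathcal D(s,s_\ell)\qquad(u\in\mathbb R^{m+1},\ s\in B). \tag{4.5}
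$$

Apply (4.5) to subproblem $j$, with $s=s_\ell$ and $u=g^\ell(s_\ell)\ge g^j(s_\ell)$. This gives the left inequality in (4.3).

Next apply it to subproblem $\ell$, with $s=s_j$ and $u=g^j(s_j)$. Since $(\lambda^\ell)^T(\rho^\ell-\rho^j)\le M_\ell$, we get

$$
V_\ell-V_j\le M_\ell\big(w(s_j)-\mathcal D(s_j,s_\ell)\big)=M_\ell\big(\nabla w(s_\ell)^Ts_j-\mathcal D(0,s_\ell)\big).
$$

The right inequality in (4.3) now follows from (3.2).

The first bound in (4.4) follows by maximizing the right side of (4.3) over $\|s_\ell\|$. The second holds because that side is nonnegative. The third follows from (4.3) and $\|s_\ell-s_j\|^2\ge\|s_j\|^2-2\|s_j\|\|s_\ell\|$. □

Call an interval of indices with first element $b$ a *block* if there are nondecreasing numbers $\theta_\ell\in[0,\frac14]$, with $\theta_b=0$, such that

$$
\|s_\ell-s_j\|^2\le(\theta_\ell-\theta_j)\|s_b\|^2\qquad\text{for all }j\le\ell\text{ in the interval}. \tag{4.6}
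$$

The partial sums of an orthogonal series satisfy a relation of this form with equality.

**LEMMA 4.4.** *Let $0\le\ell_0\le\hat\ell$ and $\Gamma=M_{\hat\ell}/\min_{\ell_0\le\ell\le\hat\ell}M_\ell$. Then $\{\ell_0,\dots,\hat\ell\}$ can be partitioned into at most $C(1+\ln\Gamma)$ blocks.*

*Proof.* Put

$$
\mu_\ell=\min_{\ell\le j\le\hat\ell}M_j,\qquad\tau_\ell=\min_{\ell_0\le j\le\ell}\|s_j\|^2 .
$$

Then $\mu_\ell$ is nondecreasing and $\tau_\ell$ is nonincreasing. For $j\le\ell$, choose $j'\le j$ attaining $\tau_j$ and $\ell'\ge\ell$ attaining $\mu_\ell$. By Lemma 4.3,

$$
V_\ell-V_j\le V_{\ell'}-V_{j'}\le\tfrac12\beta^2\mu_\ell\tau_j. \tag{4.7}
$$

Starting with $b=\ell_0$, collect all $\ell\ge b$ for which

$$
\theta_\ell:=\frac{2(V_\ell-V_b)}{\mu_b\|s_b\|^2}\le\frac14 .
$$

These indices form an interval. It is a block by (4.3), because $M_j\ge\mu_b$ for $j\ge b$. Repeat the construction from the first index not yet collected.

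Let $b_0<\dots<b_r$ be the first indices of $r+1$ consecutive blocks, where $r=8\beta^2$. By construction,

$$
V_{b_{i+1}}-V_{b_i}>\tfrac18\mu_{b_i}\|s_{b_i}\|^2\ge\tfrac18\mu_{b_0}\tau_{b_r}\qquad(0\le i<r).
$$

Summation and (4.7) give $\beta^2\mu_{b_0}\tau_{b_r}<\frac12\beta^2\mu_{b_r}\tau_{b_0}$. Thus the nondecreasing quantity $\mu_\ell/\tau_\ell$ at least doubles over any $r$ consecutive blocks.

On the other hand, $\mu_{\hat\ell}/\mu_{\ell_0}=\Gamma$, and (4.4) gives

$$
\tau_{\ell_0}\le4(1+\beta\Gamma)^2\|s_{\hat\ell}\|^2\le16\beta^2(1+\beta\Gamma)^2\,\tau_{\hat\ell}.
$$

So $\mu_\ell/\tau_\ell$ grows altogether by a factor of at most $C\Gamma^3$, which bounds the number of blocks. □

The next lemma adapts the Rademacher–Menshov argument to convex functions.

**LEMMA 4.5.** *Let $\lambda\ge0$. Let $r_0,\dots,r_m$ be nonnegative convex functions on $\mathbb R^n$ such that*

$$
\sum_i\lambda_ir_i(s)\le\tfrac12\kappa\|s\|^2\qquad\text{for all }s. \tag{4.8}
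$$

*Suppose that each $i$ in a set $I\subseteq\{0,\dots,m\}$ is assigned an index $\ell(i)$, all in the same block. Then*

$$
\sum_{i\in I}\lambda_i\,\frac{r_i(s_{\ell(i)})}{w(s_{\ell(i)})}\le C\kappa(\ln\nu)^2 .
$$

*Proof.* Let $b$ be the first index of the block. We begin by selecting some indices. If $m\le n$, select $b$ and all the $\ell(i)$. If $m>n$, group the indices of the block according to the value of $\lfloor4n^2\theta_\ell\rfloor$, and select the first index of each group.

Denote the selected steps, in their original order, by $\tilde s_0=s_b,\tilde s_1,\dots,\tilde s_N$. In both cases $N\le\nu^2$. By (4.6), each $s_{\ell(i)}$ differs from some $\tilde s_p$ by a vector of Euclidean norm at most $\|s_b\|/(2n)$. The 1-norm of this vector is at most $\|s_b\|/(2\sqrt n)$, so it lies in the convex hull of

$$
U_*=\Big\{\pm\frac{\|s_b\|}{2\sqrt n}\,e_j\ \Big|\ j=1,\dots,n\Big\},
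$$

where the $e_j$ are the coordinate vectors.

Let $J$ be the least nonnegative integer with $2^J>N$. For $h=0,\dots,J-1$, put

$$
U_h=\{0\}\cup\{\tilde s_{(p+1)2^h}-\tilde s_{p2^h}\mid p\ge0,\ (p+1)2^h\le N\}.
$$

The binary expansion of $p$ writes $\tilde s_p-s_b$ as a sum of one vector from each $U_h$.

Let $\mathcal U$ be the list of the $T=J+2$ sets $\{s_b\},U_*,U_0,\dots,U_{J-1}$. Each $U\in\mathcal U$ satisfies

$$
\sum_{u\in U}\|u\|^2\le\|s_b\|^2 .
$$

For $U_h$, this follows from (4.6) by telescoping. Moreover, each $s_{\ell(i)}$ is a sum of $T$ vectors, one from the convex hull of each $U\in\mathcal U$. Convexity and nonnegativity of $r_i$ therefore give

$$
r_i(s_{\ell(i)})\le\frac1T\sum_{U\in\mathcal U}\max_{u\in U}r_i(Tu)\le\frac1T\sum_{U\in\mathcal U}\sum_{u\in U}r_i(Tu).
$$

The vectors on the right do not depend on $i$. We may thus multiply by $\lambda_i$, sum over $i$, and use (4.8), to obtain

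$$
\sum_{i\in I}\lambda_ir_i(s_{\ell(i)})\le\tfrac12\kappa T^2\|s_b\|^2 .
$$

Finally, (4.6) gives $\|s_\ell\|\ge\frac12\|s_b\|$ throughout the block, so $w(s_\ell)\ge\frac18\|s_b\|^2$. The sum in the lemma is therefore at most $4\kappa T^2$, and $T\le3+2\log_2\nu$. □

**LEMMA 4.6.** *Let $\lambda$, $r_i$, and $\kappa$ be as in Lemma 4.5, and suppose that $\psi_i\le r_i/w$ at all trial steps of the outer iteration. With $\ell_0$ and $\Gamma$ as in Lemma 4.4,*

$$
\lambda^T(\rho^{\hat\ell}-\rho^{\ell_0})\le C\kappa(\ln\nu)^2(1+\ln\Gamma).
$$

*Also, $\lambda^T(\rho^{\ell+1}-\rho^\ell)\le1.1\kappa$ for every $\ell<\hat\ell$.*

*Proof.* If $\rho_i^{\hat\ell}>\rho_i^{\ell_0}$, let $\ell(i)\ge\ell_0$ be the last trial at which $\rho_i$ was raised. By (3.3),

$$
\rho_i^{\hat\ell}\le1.1\,r_i(s_{\ell(i)})/w(s_{\ell(i)}).
$$

Apply Lemma 4.5 to each block from Lemma 4.4 and add the results. The last assertion follows directly from (3.2), (3.3), and (4.8). □

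*Proof of Theorem 4.1.* Apply Lemma 4.6 in outer iteration $k$ with $\ell_0=0$ and the remainders (3.4). By (3.5) we may take $\kappa=400L(\lambda)$, and $\Gamma\le\Gamma_k$.

Let $Z_k=\lambda^T\rho^{(k)}-\underline\rho_k\|\lambda\|_1$ and $Z_0=0$. For $k\ge2$ we have $\rho_i^{(k-1)}\ge\underline\rho_{k-1}$, and so

$$
\max\{0.1\rho_i^{(k-1)},\rho^{\min}\}-\underline\rho_k\le0.1\big(\rho_i^{(k-1)}-\underline\rho_{k-1}\big).
$$

Consequently, for all $k\ge1$,

$$
Z_k\le0.1Z_{k-1}+CL(\lambda)(\ln\nu)^2(1+\ln\Gamma_k).
$$

Since $\Gamma_k$ is nondecreasing, (4.1) follows by summing a geometric series.

To prove (4.2), put $A=C\bar L(\ln\nu)^2$, with the constant from (4.1). Use (4.1) in each iteration $j\le k$ with $\lambda=\lambda^{(j)}$. This gives

$$
\rho^{\min}\Gamma_k\le\Lambda+A(1+\ln\Gamma_k)\le(\Lambda+2A)\sqrt{\Gamma_k}.
$$

Hence $\ln\Gamma_k\le2\ln\big((\Lambda+2A)/\rho^{\min}\big)$. Since $\Lambda\ge1\ge\rho^{\min}$ and $\nu\ge3$, we get

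$$
1+\ln\Gamma_k\le C\ln\big(\nu(\Lambda+\bar L)/\rho^{\min}\big).
$$

Insert this in (4.1) with $\lambda=\lambda^{(k)}$. □

*Proof of Theorem 4.2.* The accepted steps tend to zero, and the total curvatures of all subproblems lie in a compact subinterval of $(0,\infty)$. By the last bound in (4.4), all trial steps of iteration $k$ tend to zero, uniformly in $\ell$. In particular, the limits $|s_j|\le0.9$ are eventually inactive.

We may now pass to the limit in the KKT conditions of the subproblems, because $\partial\Phi$ and the normal cone mapping of $X$ have closed graphs. Every limit point of the subproblem multipliers is thus a multiplier vector at $x^*$. By boundedness and uniqueness, $\lambda^\ell\to\lambda^*$ uniformly in $\ell$. Since the parameters are bounded and at least $\rho^{\min}$,

$$
M_\ell\big/(\lambda^*)^T\rho^\ell\to1\qquad\text{as }k\to\infty,\text{ uniformly in }\ell. \tag{4.9}
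$$

Fix $\eta>0$. For large $k$, Taylor's theorem shows that Lemma 4.6 applies with $\lambda=\lambda^*$ and

$$
r_i(s)=\tfrac12(Ds)^T(Q_i+\eta I)Ds,\qquad\kappa=400\Big(\Big\|\sum_i\lambda_i^*Q_i\Big\|+\eta\|\lambda^*\|_1\Big).
$$

Let $P_k=(\lambda^*)^T\rho^{(k)}$, and let $\ell_0$ be the first index in iteration $k$ with $(\lambda^*)^T\rho^{\ell_0}\ge P_k/2$.

If $\ell_0=0$, then $P_k\le0.2P_{k-1}+2\rho^{\min}\|\lambda^*\|_1$.

If $\ell_0>0$, then (4.9) gives $\Gamma\le3$ for large $k$. Both parts of Lemma 4.6 then yield

$$
\tfrac12P_k<(\lambda^*)^T(\rho^{\hat\ell}-\rho^{\ell_0-1})\le C\kappa(\ln\nu)^2 .
$$

In either case,

$$
P_k\le0.2P_{k-1}+2\rho^{\min}\|\lambda^*\|_1+C\kappa(\ln\nu)^2 .
$$

Take the upper limit, use (4.9), and let $\eta\to0$. □

## 5. Bounds on the number of iterations

The passage from a curvature bound to an iteration bound follows standard lines; compare [2], [4]. Let $F^*$ be the optimal value, $X^*$ the set of minimizers of $F$ on $X$, and $\Delta=F(x^{(1)})-F^*$. As in [4], stationarity is measured by

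$$
\chi(x)=F(x)-\min\{\Phi(f(x)+f'(x)d)\mid x+d\in X,\ \|d\|\le1\},
$$

where $f'$ is the Jacobian. This measure vanishes exactly at the KKT points.

With $\Lambda$ and $\bar L$ as in Theorem 4.1, put $k_0=1+\lceil\log_{10}(1/\rho^{\min})\rceil$ and

$$
E=\rho^{\min}\Lambda+\bar L(\ln\nu)^2\ln\frac{\nu(\Lambda+\bar L)}{\rho^{\min}}+G .
$$

Here $G=0$ for the first three methods. For MMA,

$$
G=\sup_k\max_j\sum_i\lambda_i^{(k)}\Big|\frac{\partial f_i}{\partial x_j}(x^{(k)})\Big| .
$$

This term is built into (3.1) and does not come from the inner iterations. If $\rho^{\min}\le\bar L/\Lambda$, then $E-G$ equals $\bar L$ up to logarithmic factors.

**THEOREM 5.1.** *Let $\varepsilon>0$.*

(a) *At most $k_0+C\Delta(1/\varepsilon+E/\varepsilon^2)$ iterates satisfy $\chi(x^{(k)})>\varepsilon$.*

(b) *Suppose that the $f_i$ are convex on $X$, that all iterates lie within distance $R$ of $X^*$, and that $\varepsilon<\Delta$. Then $F(x^{(k)})-F^*\le\varepsilon$ for*

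$$
k\ge k_0+C\big(1+\ln(\Delta/\varepsilon)+ER^2/\varepsilon\big).
$$

(c) *Suppose that the $f_i$ are convex on $X$, that $F(x)-F^*\ge\mu\operatorname{dist}(x,X^*)^2$ on $X$ for some $\mu>0$, and that $\varepsilon<\Delta$. Then $F(x^{(k)})-F^*\le\varepsilon$ for*

$$
k\ge k_0+C(1+E/\mu)\ln(\Delta/\varepsilon).
$$

*Proof.* Conservativeness gives $F(x^{(k+1)})\le V_{\hat\ell}\le F(x^{(k)})$ for every $k$. Let $k\ge k_0$, so that $\underline\rho_k=\rho^{\min}$.

Let $x^{(k)}+d\in X$ and $0\le\alpha\le0.009$. Then $s=\alpha D^{-1}d$ belongs to $B$, and $\|s\|\le50\alpha\|d\|$. Apply (4.5) to the accepted subproblem with $u=\bar f(s)$. By (3.1) and (3.2),

$$
V_{\hat\ell}\le\Phi(\bar f(s))+(\lambda^{(k)})^T\big(g^{\hat\ell}(s)-\bar f(s)\big)\le\Phi(\bar f(s))+\big(\tfrac12\beta M^{(k)}+200G\big)\|s\|^2 .
$$

By (4.2) and the convexity of $\Phi$, there is an absolute constant $C_1$ such that

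$$
F(x^{(k+1)})\le(1-\alpha)F(x^{(k)})+\alpha\,\Phi\big(f(x^{(k)})+f'(x^{(k)})d\big)+C_1E\alpha^2\|d\|^2. \tag{5.1}
$$

For (a), take the $d$ that defines $\chi(x^{(k)})$, and $\alpha=\min\{0.009,\varepsilon/(2C_1E)\}$. If $\chi(x^{(k)})>\varepsilon$, then $F$ decreases by at least $\alpha\varepsilon/2$. This can happen at most $2\Delta/(\alpha\varepsilon)$ times.

For (b) and (c), let $x^{(k)}+d$ be a nearest point of $X^*$, and put $\Delta_k=F(x^{(k)})-F^*$. By convexity of the $f_i$ and monotonicity of $\Phi$, (5.1) gives

$$
\Delta_{k+1}\le(1-\alpha)\Delta_k+C_1E\alpha^2\|d\|^2 .
$$

In case (b), take $\alpha=\min\{0.009,\Delta_k/(2C_1ER^2)\}$. Each iteration then either multiplies $\Delta_k$ by at most $0.9955$ or increases $1/\Delta_k$ by at least $1/(4C_1ER^2)$. In case (c), take $\alpha=\min\{0.009,\mu/(2C_1E)\}$, which gives $\Delta_{k+1}\le(1-\alpha/2)\Delta_k$. □

The inner iterations can be counted as follows. Each update (3.3) multiplies $\rho_i$ by at least $1.1$, and each outer iteration divides it by at most $10<1.1^{25}$. Hence, during the first $K$ outer iterations, $\rho_i$ is raised at most

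$$
25K+\log_{1.1}\max\{1,440L_i\} \tag{5.2}
$$

times. The number of inner iterations is at most the sum of these numbers over $i$.

## 6. Two examples

In both examples $a_0=1$ and $a_i=d_i=0$ for $i\ge1$, so that

$$
\Phi(u)=u_0+\sum_{i\ge1}c_i\max\{0,u_i\}.
$$

All functions are convex quadratics, and $p_i=f_i$.

### 6.1. The squared logarithm is attained

**PROPOSITION 6.1.** *Let $A=10^p$ with an integer $p\ge2$. For infinitely many $\nu$, there is a problem (2.1) on which the method with $\omega(t)=\frac12t^2$, started at $x^{(1)}=0$, gives*

$$
\|\lambda^{(1)}\|_1\le8,\qquad\tfrac12A\le M^{(1)}\le6A,\qquad L(\lambda^{(1)})\le\frac{CA^2}{(\ln\nu)^2}.
$$

For fixed $A$ and $\rho^{\min}$, the number $\Gamma_1$ stays bounded as $\nu\to\infty$. Hence $(\ln\nu)^2$ in (4.1) cannot be replaced by any function of smaller order. Since $A$ is arbitrarily large, this remains so if the first term in (4.1) is multiplied by any constant.

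*Proof.* The construction uses a chain of constraints whose parameters are raised one at a time. A second family of constraints records the largest curvature seen along the way.

*The data.* For an integer $W$, let

$$
N=W^2,\qquad\delta^2=\frac1{AN},\qquad H_r=\sum_{t=1}^{\min\{r,W\}}\frac1{2t-1},\qquad H=H_W\ge\tfrac12\ln(2W+1).
$$

Take $W$ so large that $H\ge2p$ and $N-2W-p\ge N/2$. Put $\xi=1.1(1+1/H)\in[1.1,1.4]$.

The variables are $x_0,\dots,x_N$. For $j\in\mathcal J=\{W+1,\dots,N-W\}$, define

$$
u_j(x)=\sum_{r=1}^W\frac{x_{j-r}-x_{j+r-1}}{2r-1},\qquad\varphi_j(x)=\frac{u_j(x)^2}{\delta^2(\xi-1)^2H^2}.
$$

The $u_j$ are values of a convolution whose symbol has modulus

$$
2\Big|\sum_{r=1}^W\frac{\sin((2r-1)t/2)}{2r-1}\Big| .
$$

This is bounded by an absolute constant, because the partial sums of $\sum_r r^{-1}\sin rt$ are uniformly bounded [11]. By Parseval's identity,

$$
\sum_{j\in\mathcal J}\varphi_j(x)\le\frac{CAN}{H^2}\|x\|^2. \tag{6.1}
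$$

For $0\le q\le N$, let $\pi^q\in\mathbb R^N$ have its first $q$ components equal to $\xi$ and the others equal to $1$. Let $t_q$ be the smaller root of

$$
t=0.405+\tfrac12\delta^2\|\pi^q\|^2t^2 .
$$

Since $\delta^2\|\pi^q\|^2\le0.02$, the numbers $t_q$ increase with $q$ and lie in $[0.405,0.41]$. The vector

$$
s^q=(0.9,\ \delta t_q\pi^q)
$$

satisfies $w(s^q)=t_q$. Each $u_j$ vanishes on constant vectors, and its value on the indicator vector of $\{1,\dots,q\}$ is $H-H_{|q-j+1|}$. Therefore

$$
\frac{\varphi_j(s^q)}{w(s^q)}=t_q\Big(1-\frac{H_{|q-j+1|}}H\Big)^2. \tag{6.2}
$$

The objective is $f_0(x)=-10Ax_0$. The first $N$ constraint functions, all with $c_j=10A$, are

$$
f_j(x)=-\frac{x_j}\delta+
\begin{cases}
(1+1/H)\,t_0\,x_0^2/0.81,&1\le j\le W,\\
(1+1/H)\,\varphi_j(x)/t_{j-1},&j\in\mathcal J,\\
0,&N-W<j\le N.
\end{cases}
$$

The remaining constraint functions are $\tilde f_j=10A\varphi_j$ for $j\in\mathcal J$, with $\tilde c_j=1/N$. Quantities belonging to these constraints carry a tilde. In the first outer iteration $D=I$, and $\rho_0=1$ throughout because $f_0$ is linear.

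*The subproblems.* Suppose that $(\rho_1,\dots,\rho_N)=\pi^q$ and $1\le\tilde\rho_j\le5A$ for all $j\in\mathcal J$. Put

$$
M=\frac{1+N^{-1}\sum_j\tilde\rho_j}{1-\delta^2t_q\|\pi^q\|^2}\le6A,\qquad\lambda_j=M\delta^2t_q\pi_j^q\le\frac6N,\qquad\tilde\lambda_j=\frac1N. \tag{6.3}
$$

Then $\lambda^T\rho=M$. At $s^q$ we have $g_j=0$ for $1\le j\le N$, and $\tilde g_j>0$. Thus $\lambda\in\partial\Phi(g(s^q))$.

At the same point, the derivative of $\lambda^Tg$ with respect to $s_j$ is $-\lambda_j/\delta+M\delta t_q\pi_j^q=0$ for $j\ge1$. Its derivative with respect to $s_0$ is $-10A+0.9M<0$, and $s_0$ is at its upper limit. Hence $s^q$ is the trial step. The same conditions determine the multipliers uniquely, so they are given by (6.3).

*The inner iterations.* By (6.2), $\tilde\psi_j(s^q)\le4.1A$ for all $q$. The bound $\tilde\rho_j\le5A$ is therefore preserved.

For $1\le j\le W$, we have $\psi_j(s^0)=1+1/H$, and $\psi_j(s^q)\le\xi$ for all $q$. For $j\in\mathcal J$, (6.2) gives

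$$
\psi_j(s^q)\ \begin{cases}
\le(1+1/H)(1-1/H)^2<1,&q<j-1,\\
=1+1/H,&q=j-1,\\
\le\xi,&q\ge j.
\end{cases}
$$

So the first rejection raises $\rho_1,\dots,\rho_W$ to $\xi$. The following rejections raise $\rho_{W+1},\dots,\rho_{N-W}$ to $\xi$, one at a time. The trial steps are thus

$$
s^0,\ s^W,\ s^{W+1},\ \dots,\ s^{N-W},
$$

and the last one is repeated until it is accepted.

Let $j\in\mathcal J$ with $j\ge W+p$. At the $p$ rejected steps $s^{j-p},\dots,s^{j-1}$, we have $H_{|q-j+1|}\le H/2$, and hence $\tilde\psi_j\ge A$ by (6.2). Each of these rejections replaces $\tilde\rho_j$ by at least $\min\{10\tilde\rho_j,A\}$. The final value of $\tilde\rho_j$ is therefore at least $A$. At least $N/2$ indices $j$ are of this kind, so $M^{(1)}\ge A/2$.

*The remaining bounds.* From (6.3), $M^{(1)}\le6A$ and $\|\lambda^{(1)}\|_1\le1+6+1=8$.

The first $W$ constraints contribute at most $C/W$ to $L(\lambda^{(1)})$. In the rest of the Lagrangian, each $\varphi_j$ has a coefficient of at most $CA/N$. By (6.1),

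$$
L(\lambda^{(1)})\le C/W+CA^2/H^2 .
$$

Since $\nu=W^2+3$, the right side is at most $CA^2/(\ln\nu)^2$. □

Here $m=2N-2W$, and there are at least $N-2W$ inner iterations. A single outer iteration can thus contain about $m/2$ of them.

### 6.2. Conservativeness on a box is more expensive

Let $m=n\ge8$ be a power of two. Let $h_1,\dots,h_n$ be the rows of a normalized Hadamard matrix. They are orthonormal, have entries $\pm1/\sqrt n$, and we take $h_1=\mathbf 1/\sqrt n$, where $\mathbf 1$ is the vector of ones. Consider (2.1) with

$$
f_0=0,\qquad f_i(x)=\tfrac12(h_i^Tx)^2,\qquad c_i=1,\qquad x^{(1)}=\mathbf 1. \tag{6.4}
$$

Then $F(x)=\frac12\|x\|^2$.

**PROPOSITION 6.2.** *For problem (6.4), the following statements hold.*

(a) *Each of the four CCSA methods, with $\rho^{\min}=1/n$, reaches $F(x^{(k)})\le\frac14F(x^{(1)})$ within $C(\ln n)^3$ outer and inner iterations in total. For the first three methods, the bound on the outer iterations holds from every starting point.*

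(b) *Let $x^{(1)}=\mathbf 1,x^{(2)},\dots$ be any sequence in $X$. Suppose that for each $k$ there are separable functions $g_0,\dots,g_m$ of $x$ such that*

- *$g_i(x^{(k)})=f_i(x^{(k)})$ for all $i$;*
- *$g_i\ge f_i$ on the smallest box containing $x^{(k)}$ and $x^{(k+1)}$, for all $i$;*
- *$\Phi(g(x^{(k+1)}))\le F(x^{(k)})$.*

*Then $F(x^{(k)})>\frac14F(x^{(1)})$ for all $k\le n/8$.*

*Proof.* (a) Since $\lambda_i\le1$, we may take $\Lambda=n+1$, $\bar L=1$, and $\mu=\frac12$. Then $E\le C(\ln n)^3+G$, and Theorem 5.1(c) gives the claim about arbitrary starting points.

Now start at $\mathbf 1$. Suppose that $x^{(k)}$ and $\sigma^{(k)}$ are multiples of $\mathbf 1$. Then $f_i$ and $\nabla f_i$ vanish at $x^{(k)}$ for $i\ne1$, and each subproblem is invariant under permutations of the variables. Its unique solution is therefore a multiple of $\mathbf 1$. The rule for $\sigma$ treats identical coordinates identically, so this situation persists.

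It follows that $G\le1$ for MMA and that only $\rho_1$ is ever raised. Theorem 5.1(c) and (5.2) complete the proof.

(b) Write $x=x^{(k)}$ and $d=x^{(k+1)}-x$. For a given $i\ge1$, split $d=d'+d''$, where $d'$ retains the components with $h_{ij}d_j>0$. Then

$$
h_i^Td'-h_i^Td''=\|d\|_1/\sqrt n .
$$

Both $x+d'$ and $x+d''$ lie in the box. By separability,

$$
\begin{aligned}
g_i(x+d)&=g_i(x+d')+g_i(x+d'')-g_i(x)\\
&\ge f_i(x)+\nabla f_i(x)^Td+\tfrac12(h_i^Td')^2+\tfrac12(h_i^Td'')^2\\
&\ge f_i(x)+\nabla f_i(x)^Td+\|d\|_1^2/(4n).
\end{aligned}
$$

Sum over $i\ge1$ and use $g_0(x+d)\ge0$. This gives

$$
F(x)\ge\Phi(g(x+d))\ge F(x)+x^Td+\tfrac14\|d\|_1^2 .
$$

Since $x^Td\ge-\|d\|_1$, every step has $\|d\|_1\le4$. For $k\le n/8$ we therefore have $\mathbf 1^Tx^{(k)}>n/2$. Hence $F(x^{(k)})>n/8=\frac14F(x^{(1)})$. □

In part (b), the approximations need not be convex or smooth, and they may be chosen with complete knowledge of the problem. In particular, the bound covers approximations built from Lipschitz constants, as in [1] and [2].

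## 7. Conclusions

The CCSA methods of [9] test each constraint separately. Even so, beyond the prescribed initial and minimal values, the curvature they introduce exceeds that of the Lagrangian of the convex parts only by logarithmic factors. The squared logarithm in $\min\{m,n\}$ is attained for the quadratic approximations. By Proposition 6.2, no comparable iteration bound holds for separable approximations that are conservative on the box spanned by the step.

The bounds also suggest choosing $\rho^{\min}$ small when there are many constraints. Its contribution to the curvature is $\rho^{\min}\|\lambda\|_1$, whereas its reciprocal enters only through a logarithm.

We have not determined whether the last logarithm in (4.2) is necessary. Nor have we obtained a general bound of the same quality for the total number of inner iterations.
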